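# Value Improvement Beyond Best-of-n: Sharp Bounds on Critic Evaluations per Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-improved actor-critics train the critic on the value of an improved policy, which they obtain by evaluating a few sampled actions and then discard. We determine how greedy such a value target can be under a hard cap on black-box critic evaluations, in the worst case over action sets. We require the mean of the target to be the value of some policy and to reach the actor's top $\delta$-quantile, up to a fraction $\epsilon$ of the critic's range. Among rules that select or average evaluated actions, best-of-$n$ is optimal and uses about $\log(1/\epsilon)/\delta$ evaluations. A discarded policy never has to be sampled, however, so the target may use negative weights. We show that $(1+o(1))\log(1/\epsilon)/(2\sqrt\delta)$ evaluations are then necessary and sufficient as $\delta,\epsilon\to0$, at the price of exponentially large variance.

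Our main result is the exact leading constant when the standard deviation is limited to $\epsilon^{-\beta}$ times the range. The optimal trade-off is an arc of a cycloid, and the saving over best-of-$n$ tends to the factor $\pi^2/2$ as $\beta\to0$. The lower bounds allow adaptive evaluations. The upper bounds are attained by unbiased targets for monotone policy improvement operators.

## 1 Introduction

Actor-critic methods alternate between improving a policy and estimating its value. Oren et al. (2024) add a second improvement operator inside the value update, and prove that the resulting Dynamic Programming scheme converges in finite horizon. In their practical algorithms this operator samples actions and consults the critic at each of them. The Mean-Top-$k$ operator used in their experiments spends 128 evaluations per target, and the Gaussian operator spends 256. They list this cost among the limitations of the approach. We ask how much improvement a given number of evaluations can buy.

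If the operator has to produce an action, the answer is the sample $\arg\max$, also called best-of-$n$. Value improvement has an unusual feature, however: the improved policy is thrown away after the update. Oren et al. use this to allow policies that the actor cannot represent. It also allows policies that the agent cannot afford to *sample*, because an unbiased estimate of their value is all that the update needs.

Using this observation, we replace the nonnegative rank weights of Mean-Top-$k$ by signed weights. The mean of the resulting target is still the value of a proper improved policy. With $n$ evaluations, it can match the quantile guarantee of best-of-$N$ for $N\approx4n^2/\log(1/\epsilon)$, and no black-box procedure does better (Theorem 1). The square-root saving has the same origin as the classical approximate degree of the OR function (Nisan & Szegedy, 1994).

Signed weights make the target noisy, so the main question is what can be achieved at a prescribed noise level. Related trade-offs are known up to constant factors in the estimation of unseen species and in Boolean function approximation (Wu & Yang, 2019; Huang & Viola, 2022). That precision is not enough here, because at noise polynomial in $1/\epsilon$ the whole gain over best-of-$n$ is a constant factor. We determine this factor exactly as $\delta,\epsilon\to0$ (Theorem 2). We also determine the leading term for noise superpolynomial in $1/(\delta\epsilon)$ (Theorem 3). Finally, we find how many evaluations per target bring the critic of a fixed actor close to $q^*$ over a long horizon (Corollary 1).

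## 2 Background

We consider finite-horizon Markov Decision Processes (MDPs) with horizon $H$, finite action sets, mean rewards $\mathcal R$, transitions $P$ and optimal action values $q^*$. The time step is part of the state. At a fixed state we write $\pi$ for the actor's distribution on the action set $\mathcal A$ and $q\in\mathbb R^{\mathcal A}$ for the critic. We set $\pi\cdot q=\sum_a\pi(a)q(a)$ and $\mathrm{sp}(q)=\max q-\min q$. Logarithms are natural.

### 2.1 Value-Improved Policy Iteration

With one Bellman update per iteration, the scheme of Oren et al. (2024) is

$$\pi\leftarrow\mathcal I_1(\pi,q),\qquad q(s,a)\leftarrow\mathcal R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}\big[(\mathcal I_2(\pi,q)\cdot q)(s')\big],$$

where $\mathcal I_2$ satisfies the improvement inequality $\mathcal I_2(\pi,q)\cdot q\ge\pi\cdot q$. The operator $\mathcal I_2$ enters only through the number $\mathcal I_2(\pi,q)\cdot q$. Sampling-based implementations replace this number by a random variable with that mean.

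### 2.2 Value Targets

**Definition 1 (Target).** *An $n$-evaluation target is a randomized procedure that is given $\mathcal A$ and $\pi$, reads $q$ at no more than $n$ adaptively chosen actions, and returns an integrable real $Y$. For all $\mathcal A,\pi,q$ it must satisfy $\min q\le\mathbb EY\le\max q$. It has **noise** at most $\sigma$ if always $\mathrm{Var}(Y)\le\sigma^2\mathrm{sp}(q)^2$. It is **selecting** if $Y$ never exceeds the largest value read.*

The condition on $\mathbb EY$ says exactly that $Y$ is unbiased for the value $\mu\cdot q$ of some policy $\mu$. The sample $\arg\max$, Mean-Top-$k$ and the Gaussian operator of Oren et al. all give selecting targets. So does any search that ends by returning the value of an action it has found.

**Definition 2 (Greedy Target).** *Let $\delta,\epsilon\in(0,1)$ and $Q_\delta(\pi,q)=\max\{x:\pi\{q\ge x\}\ge\delta\}$. A target is $(\delta,\epsilon)$-greedy if, for all finite $\mathcal A$ and all $\pi,q$,*

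$$\mathbb EY\ge Q_\delta(\pi,q)-\epsilon\,\mathrm{sp}(q).\tag{1}$$

*We write $n^*(\delta,\epsilon,\sigma)$ for the least $n$ for which such a target with noise at most $\sigma$ exists. The value $\sigma=\infty$ means that the noise is unrestricted.*

If the actor gives probability at least $\delta$ to the critic's best actions, (1) says that the target is nearly the $\arg\max$ backup. Throughout, we abbreviate

$$L=\log\frac1\epsilon,\qquad\tilde\delta=\log\frac1{1-\delta},\qquad d=\frac{L}{2\operatorname{artanh}\sqrt\delta}.$$

As $\delta\to0$ we have $\tilde\delta\sim\delta$ and $d\sim L/(2\sqrt\delta)$.

## 3 Value Improvement with Signed Ranks

We call a real polynomial $h$ a *profile* if it is convex and nonincreasing on $[0,1]$, with $h(0)=1$ and $h(1)=0$. A profile defines an operator $\mathcal I_h$. The policy $\mathcal I_h(\pi,q)$ gives each set $\{q\ge x\}$ the probability $1-h(\pi\{q\ge x\})$, and divides mass among tied actions in proportion to $\pi$. Best-of-$n$ has the profile $(1-p)^n$.

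For $n\ge\deg h$, write $h$ in the Bernstein basis:

$$h(p)=\sum_{j=0}^ny_j\binom njp^j(1-p)^{n-j}.$$

Algorithm 1 uses these coefficients as follows.

**Algorithm 1** Signed-Rank Value Target

> **Input:** actor $\pi$, critic $q$, Bernstein coefficients $y_0,\dots,y_n$ of a profile
> 1. Sample $a_1,\dots,a_n$ independently from $\pi$ and evaluate $q$ at each.
> 2. Sort the values so that $X_1\ge\dots\ge X_n$.
> 3. **return** $Y=\sum_{j=1}^n(y_{j-1}-y_j)X_j$.

Once the weights are computed, Algorithm 1 does the same work as Mean-Top-$k$: one parallel batch of evaluations and one sort. Its weights can be negative, but its mean is still the value of an improved policy.

**Lemma 1 (Signed Ranks Improve the Policy).** *Algorithm 1 satisfies $\mathbb EY=\mathcal I_h(\pi,q)\cdot q\ge\pi\cdot q$. If $\deg h\ge2$, the inequality is strict unless $q$ is constant on the support of $\pi$. The mean is monotone in $q$ and commutes with adding constants to $q$. The target has noise at most $\max_j|y_j|$, and it is $(\delta,\epsilon)$-greedy whenever $h(\delta)\le\epsilon$.*

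Thus $\mathcal I_h$ has the same improvement guarantee as the sample $\arg\max$. As an example with four evaluations, take

$$Y=\frac{7X_1-2X_2+X_3}{6},\qquad h(p)=(1-p)^4-\tfrac13p(1-p)^2(2-5p).$$

This is a profile, since $h''(p)=2(3-4p)^2$ and $h'(1)=0$. Its policy gives more probability than best-of-4 to every top set whose actor probability lies in $(0,2/5)$. No rule that selects among four sampled actions can do this. Our first result gives the full size of the effect.

**Theorem 1 (Unrestricted Noise).** *For all $\delta,\epsilon\in(0,1)$, the least number of evaluations of a selecting $(\delta,\epsilon)$-greedy target is $\lceil L/\tilde\delta\rceil$. For general targets, with an absolute constant $C$,*

$$\frac{L}{2\operatorname{artanh}\sqrt\delta}\le n^*(\delta,\epsilon,\infty)\le\frac{L+2\log(2+L)+C}{2\sqrt\delta}.$$

The lower bounds run the target on a random binary critic, which turns its mean into a polynomial of degree at most $n$. The upper bound squares a damped Chebyshev polynomial and integrates twice to obtain a profile. The proofs are in Appendices A.1 and A.2. Every upper bound in this paper is attained by Algorithm 1.

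## 4 The Price in Noise

We now restrict the noise to a power of $1/\epsilon$. For $\beta\ge0$, define $\omega_\beta\in(0,\pi]$ and $\psi(\beta)$ by

$$\omega_\beta+\sin\omega_\beta=\frac{\pi}{1+\beta},\qquad\psi(\beta)=\frac{(1+\beta)(1-\cos\omega_\beta)}{\pi^2}.\tag{2}$$

In analytic formulas such as (2), $\pi$ is the usual constant. The function $\psi$ is continuous, with $\psi(0)=2/\pi^2$ and $\psi(\beta)\sim1/(8\beta)$ as $\beta\to\infty$.

**Theorem 2 (Polynomial Noise).** *Every $(\delta,\epsilon)$-greedy $n$-evaluation target with noise at most $\sigma<\infty$ satisfies*

$$n\tilde\delta\ \ge\ \frac{\tan(\omega/2)}{\pi^2}\Big[(\pi-\omega)L-\omega\log(1+\sigma)\Big]\qquad\text{for all }\omega\in(0,\pi).\tag{3}$$

*This bound is asymptotically attained. For every fixed $\beta>0$, as $\delta,\epsilon\to0$ at arbitrary relative rates,*

$$n^*(\delta,\epsilon,\epsilon^{-\beta})=\big(\psi(\beta)+o(1)\big)\frac{\log(1/\epsilon)}{\delta}.$$

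In the coordinates $\big(\pi L,\ \pi^2n\delta\big)/\log(\sigma/\epsilon)$, the optimal trade-off is the cycloid $(\omega+\sin\omega,\ 1-\cos\omega)$. The saving over the best selecting target is $1/\psi(\beta)$:

| Noise exponent $\beta$ | $\to0$ | $0.1$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Saving (rounded) | $\pi^2/2\approx4.93$ | $6.7$ | $10.7$ | $15.1$ | $23.4$ |

Letting $\beta\to0$ slowly gives targets with noise $\epsilon^{-o(1)}$ that save the factor $\pi^2/2$. No targets with noise $\epsilon^{-o(1)}$ save asymptotically more.

For the lower bound we continue the mean of the target to complex probabilities and apply the Poisson inequality along an explicit holomorphic map. For the upper bound we use a function related to this map to place the zeros of an entire function. Its samples become the Chebyshev coefficients of the polynomial that we square and integrate. The two halves are proved in Appendices A.3 and A.4.

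Larger noise connects this regime to Theorem 1. For $x\in[0,1]$ let

$$\kappa(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].$$

**Theorem 3 (Superpolynomial Noise).** *Suppose that $\delta,\epsilon\to0$ and $\log\sigma/\log\frac1{\delta\epsilon}\to\infty$. Then*

$$n^*(\delta,\epsilon,\sigma)=(1+o(1))\min\{x\ge d:\ x\,\kappa(d/x)\le\log\sigma\}.$$

If also $\log\sigma=o(d)$, this is $(1+o(1))L^2/(8\delta\log\sigma)$, which agrees with Theorem 2 for large $\beta$. Since $\kappa(1)=\log2$, reaching $n\sim d$ costs noise $2^{(1+o(1))d}$. The proof is in Appendix A.5.

## 5 Consequences for the Value-Improved Critic

Small values of $\epsilon$ arise from long horizons, since the loss in (1) is paid at every step. Consider MDPs with $\gamma=1$ and nonnegative rewards that sum to at most 1 along every trajectory. Action sets may depend on the state.

We say that an actor *$\delta$-covers* the MDP if it gives probability at least $\delta$ to optimal actions at every state. To isolate the contribution of value improvement, we hold the actor fixed. After $H$ expected updates the critic equals the solution $q^\infty$ of

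$$q^\infty(s,a)=\mathcal R(s,a)+\mathbb E_{s'\sim P(s,a)}\,\mathbb E\,Y\big(\pi(s'),q^\infty(s')\big),$$

with value zero at terminal states.

**Corollary 1 (Evaluations for a Near-Optimal Critic).** *Fix $\xi\in(0,1)$ and $\beta>0$, and let $H\to\infty$ and $\delta\to0$. Consider the least $n$ for which some $n$-evaluation target guarantees $\|q^\infty-q^*\|_\infty\le\xi$ for all such MDPs and all $\delta$-covering actors. Up to a factor $1+o(1)$, it is*

- *$\log H/\delta$ for selecting targets;*
- *$\psi(\beta)\log H/\delta$ for targets with noise at most $H^\beta$;*
- *$\log H/(2\sqrt\delta)$ for targets with unrestricted noise.*

The proof is in Appendix A.6.

### 5.1 Limitations

(i) The results concern the cost of one target. Noise must be averaged over updates, and we do not claim a saving in the total computation of a learning run. We report no experiments.

(ii) The cap on evaluations is hard. If only their expected number is limited, one can run best-of-$N$ rarely and reweight the result, which is a different problem.

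(iii) The lower bounds treat the critic as a black box on a large action set. They do not cover methods that use gradients, smoothness or information stored from earlier updates, such as expectile regression (Kostrikov et al., 2022).

(iv) The matching constants are asymptotic. The factor $\pi^2/2$ is attained with noise $\epsilon^{-o(1)}$, and we do not determine the best factor for a fixed constant noise level.

## 6 Related Work

**Sampling-Based Improvement** The expected maximum of $n$ sampled actions is the backup of EMaQ (Ghasemipour et al., 2021). Oren et al. (2024) use it and its variations for value improvement. Oren et al. (2026) study optimal improvement when the constraints are a restricted set of states or an uncertain critic. Parmas et al. (2026) estimate policy gradients of order-statistic objectives, including some with signed weights. Our constraint is the number of evaluations, and we optimize over all targets whose mean is the value of a policy.

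**Extrapolation with Signed Weights** Signed weights have been used to predict what a larger sample would reveal since Good & Toulmin (1956). Orlitsky et al. (2016) extend the range of such predictions by a logarithmic factor. The closest earlier result is that of Wu & Yang (2019). They use Chebyshev polynomials to estimate the support size of a distribution with masses at least $1/k$ from order $(k/\log k)\log^2(1/\epsilon)$ samples, and prove a lower bound that matches up to a constant. The order $L^2/(\delta\log\sigma)$ above is the counterpart of their rate. Bounding such estimators by analytic continuation and three-lines arguments follows Polyanskiy et al. (2017) and Polyanskiy & Wu (2019). To the best of our knowledge, the sharp inequality (3), the curve (2) and the matching construction are new.

**Polynomial Approximation** Symmetrizing a query procedure into a polynomial is a standard method (Minsky & Papert, 1969; Nisan & Szegedy, 1994). The order $L/\sqrt\delta$ also appears in small-error quantum search (Buhrman et al., 1999). Theorem 1 adds that the optimal leading constant is compatible with being a monotone improvement operator. Bogdanov & Williamson (2017) and Huang & Viola (2022) study trade-offs between degree and coefficient size for OR, up to constants in the exponent. Discretizing a density of zeros, as in Appendix A.4, is a classical way to construct entire multipliers (Koosis, 1992).

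## 7 Conclusions

Because value improvement discards the improved policy, its targets can be greedier than any selection among the evaluated actions. We determined the size of this advantage for black-box critics under a hard cap on evaluations, as $\delta,\epsilon\to0$. Subpolynomial noise can save a factor $\pi^2/2$ over best-of-$n$, and noise $\epsilon^{-\beta}$ saves the factor $1/\psi(\beta)$. Exponential noise reduces the dependence on the actor's coverage from $1/\delta$ to $1/(2\sqrt\delta)$. In each case, reweighting one sorted batch of independent samples is optimal to leading order among all adaptive procedures.

## A Proofs

### A.1 Targets and Polynomials

We use two classical inequalities for a polynomial $g$ of degree at most $D$ with $|g|\le M$ on $[0,1]$.

- **Markov's inequality:** $|g'|\le2D^2M$ on $[0,1]$.
- **Bernstein's growth inequality:** $|g(z)|\le Me^{Dy}$ for $z\in\mathbb C$, where $y\ge0$ and $\cosh y=|z|+|1-z|$.

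For $m\ge\deg g$ define

$$\|g\|_m=\sup_{z\in\mathbb C}\frac{|g(z)|}{(|z|+|1-z|)^m}.$$

Since $\kappa(x)=\sup_{y\ge0}(xy-\log\cosh y)$, the growth inequality gives

$$\|g\|_m\le Me^{m\kappa(D/m)}\qquad(m\ge D).\tag{4}$$

The series $\kappa(x)=\sum_{i\ge1}x^{2i}/(2i(2i-1))$ gives

$$\kappa(x)\le\tfrac12x^2(1+x^2),\qquad\kappa(x/t)\le\kappa(x)/t^2\quad(t\ge1).\tag{5}$$

We write $T_j$ for the Chebyshev polynomial with $T_j(\cos t)=\cos jt$.

*Proof of Lemma 1.* Let $J(x)$ be the number of sampled values that exceed $x$. Since $y_0=1$ and $y_n=0$, summation by parts gives

$$Y=X_1-\sum_{j=1}^{n-1}y_j(X_j-X_{j+1})=\max q-\int_{\min q}^{\max q}y_{J(x)}\,dx.$$

Hence $|Y-\max q|\le\max_j|y_j|\,\mathrm{sp}(q)$, which bounds the noise. The variable $J(x)$ is binomial with success probability $\pi\{q>x\}$, so

$$\mathbb EY=\max q-\int_{\min q}^{\max q}h(\pi\{q>x\})\,dx=\mathcal I_h(\pi,q)\cdot q.$$

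This formula is unchanged if $\min q$ and $\max q$ are replaced by any lower and upper bounds on $q$. Monotonicity and commutation with constants follow.

Convexity gives $h(p)\le1-p$, strictly on $(0,1)$ if $h$ is not linear. This proves the improvement claims. Finally, the integrand is at most $h(\delta)$ for $x<Q_\delta$ and at most 1 elsewhere, which gives (1). ∎

**Lemma 2 (Building Profiles).**

*(i) Let $g\ne0$ be a real polynomial of degree at most $m$, and let $Z=\int_0^1u\,g(u)^2du$. Then*

$$h(p)=\frac1Z\int_p^1(u-p)\,g(u)^2\,du$$

*is a profile with $h(\delta)\le Z^{-1}\int_\delta^1u\,g(u)^2du$. Its Bernstein coefficients in degree $2m+2$ have modulus at most $(2m+1)\|g\|_m^2/Z$.*

*(ii) If $h$ is a profile of degree at most $n$ and $G\ge1$ is an integer, then $h(1-(1-p)^G)$ is a profile. Its coefficients in degree $nG$ are averages of the coefficients of $h$ in degree $n$.*

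*Proof.* (i) We have $h''=g^2/Z$, $h(1)=h'(1)=0$ and $h(0)=1$, so $h$ is a profile. The bound on $h(\delta)$ is immediate.

Let $c_j$ be the coefficients of $g^2$ in degree $\ell=2m$. Then

$$\Big|\sum_jc_j\binom\ell jw^j\Big|=\Big|(1+w)^\ell g\Big(\frac w{1+w}\Big)^2\Big|\le\|g\|_m^2(1+|w|)^\ell.$$

For $0<j<\ell$, Cauchy's estimate on $|w|=j/(\ell-j)$ gives

$$|c_j|\le\frac{\|g\|_m^2}{\Pr[\mathrm{Bin}(\ell,j/\ell)=j]}\le(\ell+1)\|g\|_m^2,$$

because $j$ is a mode of this distribution. The coefficients $c_0=g(0)^2$ and $c_\ell=g(1)^2$ obey the same bound.

Integration from $p$ to 1 maps coefficients $(c_j)$ in degree $\ell$ to $\big((\ell+1)^{-1}\sum_{i\ge j}c_i\big)_j$ in degree $\ell+1$. It therefore does not increase their largest modulus. Integrating twice proves the claim.

(ii) A convex nonincreasing function of a concave increasing function is convex and nonincreasing. Divide $nG$ Bernoulli$(p)$ trials into $n$ groups of size $G$, and let $J$ count the groups that contain a success. Then $h(1-(1-p)^G)=\mathbb Ey_J$. The new coefficients are the conditional means of $y_J$ given the total number of successes. ∎

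**Lemma 3 (From Targets to Polynomials).** *Suppose an $n$-evaluation target satisfies (1) whenever $\pi$ is uniform and $q$ is $\{0,1\}$-valued. Then there is a real polynomial $h$ of degree at most $n$ with $h(0)=1$ and $0\le h\le\epsilon$ on $[\delta,1]$. If the target has noise at most $\sigma$, then also $\|h\|_n\le1+\sigma$. If it is selecting, then also $h(p)\ge(1-p)^n$ on $[0,1]$.*

*Proof.* Take $M\ge n$ actions, a uniform actor, and independent Bernoulli$(p)$ values $q(a)$. We may assume that exactly $n$ distinct actions are read. Whichever actions are chosen, the answers $x\in\{0,1\}^n$ are independent Bernoulli$(p)$ variables, independent of the procedure's internal randomness.

Let $y(x)$ be the mean of $1-Y$ over that randomness when the answers are $x$. It does not depend on $p$. Define

$$h_M(z)=\sum_xy(x)\,z^{|x|}(1-z)^{n-|x|}.$$

Then $h_M(p)=\mathbb E_p[1-Y]\in[0,1]$ for $p\in[0,1]$, and $h_M(0)=1$. By (1),

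$$h_M(p)\le\epsilon+\Pr[\mathrm{Bin}(M,p)<\delta M].$$

For complex $z$, put $p=|z|/(|z|+|1-z|)$. The triangle inequality gives

$$\frac{|h_M(z)|}{(|z|+|1-z|)^n}\le\mathbb E_p|y(x)|\le\mathbb E_p|1-Y|\le1+\sigma,$$

where the last step conditions on $q$. For a selecting target, $Y\le\max_ix_i$, so $h_M(p)\ge(1-p)^n$.

The $h_M$ lie in a compact set of polynomials of degree at most $n$. Let $h$ be a subsequential limit as $M\to\infty$. The law of large numbers gives $h\le\epsilon$ on $(\delta,1]$, and continuity extends this to $\delta$. The other properties pass to the limit. ∎

### A.2 Proof for Theorem 1

**Lower bounds.** Take $h$ from Lemma 3. For a selecting target, $(1-\delta)^n\le h(\delta)\le\epsilon$, so $n\ge L/\tilde\delta$. By Lemma 1, best-of-$n$ attains $\lceil L/\tilde\delta\rceil$.

For a general target, the growth inequality rescaled to $[\delta,1]$ gives $1=h(0)\le\epsilon e^{ny_*}$, where $\cosh y_*=(1+\delta)/(1-\delta)$. Since $y_*=2\operatorname{artanh}\sqrt\delta$, we obtain $n\ge d$.

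**Upper bound.** Let $r=\lceil\delta^{-1/2}\rceil\le2/\sqrt\delta$, and define the degree-$r$ polynomial $F$ by

$$F(\sin^2w)=\frac{\sin((2r+1)w)}{(2r+1)\sin w}.$$

We have $F(0)=1$ and $F(p)^2\le\min(1,\delta/p)$ on $(0,1]$. Markov's inequality gives $F\ge1/2$ on $[0,\delta/16]$. For an integer $D$ with $\tau:=D\sqrt\delta\ge1$, set

$$g(p)=T_D\Big(\frac{1+\delta-2p}{1-\delta}\Big)F(p)^3.\tag{6}$$

On $[\delta,1]$ the first factor has modulus at most 1, so $\int_\delta^1u\,g(u)^2du\le\delta^2$.

For $0\le p\le\delta/(16\tau)$, the argument of $T_D$ is $\cosh y$ with

$$y=2\operatorname{artanh}\sqrt{\frac{\delta-p}{1-p}}\ge2\sqrt{\delta-p}\ge2\sqrt\delta\Big(1-\frac1{16\tau}\Big).$$

On this interval, therefore, $g\ge e^{2\tau-1/8}/16$. Hence $Z\ge c\,\delta^2\tau^{-2}e^{4\tau}$ for an absolute $c>0$.

Lemma 2(i) now gives a profile with

$$h(\delta)\le c^{-1}\tau^2e^{-4\tau},\qquad n=2(D+3r)+2\le\frac{2\tau+14}{\sqrt\delta}.$$

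Choose the least $D$ with $4\tau\ge L+2\log(2+L)+C_0$. Rounding increases $\tau$ by at most 1. For a sufficiently large absolute $C_0$ we get $h(\delta)\le\epsilon$, and Lemma 1 completes the proof. ∎

### A.3 Proof for Theorem 2: Lower Bound

Both halves of the proof use the function

$$A(\eta)=\frac\pi2-\arctan\eta,\qquad\operatorname{Re}\eta>0.$$

It is holomorphic, and $\eta A(\eta)\to1$ as $\eta\to\infty$. It extends continuously to the imaginary axis except for logarithmic singularities at $\pm i$. Its boundary values are

$$A(is)=\begin{cases}\pi/2-i\operatorname{artanh}s,&|s|<1,\\-i\operatorname{artanh}(1/s),&|s|>1.\end{cases}\tag{7}$$

**Step 1: An entire function.** Take $h$ from Lemma 3. Put $\Phi(z)=h(1-e^{-z/n})$ and $\lambda=n\tilde\delta$. Then $\Phi(0)=1$, and $|\Phi|\le\epsilon$ on $[\lambda,\infty)$. For complex $w$,

$$|1-e^{-w}|+|e^{-w}|=e^{-\operatorname{Re}w}\big(|e^w-1|+1\big)\le e^{|w|-\operatorname{Re}w}.$$

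Together with $\|h\|_n\le1+\sigma$, this gives

$$\log|\Phi(z)|\le\log(1+\sigma)+|z|-\operatorname{Re}z.\tag{8}$$

**Step 2: A map of the half-plane.** Let $v=\cot(\omega/2)$, and define

$$z(\eta)=\lambda(\eta^2-v^2)A(\eta)^2,\qquad U(\eta)=\log|\Phi(z(\eta))|.$$

The function $U$ is subharmonic on $\operatorname{Re}\eta>0$, and $U(v)=0$.

For $|s|>1$, (7) shows that $z(is)=\lambda(s^2+v^2)\operatorname{artanh}^2(1/s)$ is real and at least $\lambda$. Hence $U(is)\le-L$.

For $|s|<1$,

$$|z(is)|-\operatorname{Re}z(is)=2\lambda(s^2+v^2)\big(\operatorname{Re}A(is)\big)^2=\frac{\pi^2}2\lambda(s^2+v^2).$$

**Step 3: The Poisson inequality.** We have

$$U(v)\le\int_{\mathbb R}U(is)\,\frac{v\,ds}{\pi(s^2+v^2)}.$$

To justify this, first apply the Poisson inequality on $\operatorname{Re}\eta>x$ for small $x>0$, where $U$ is bounded above. By (8), uniformly in small $x$,

$$U(x+is)\le C\big(1+\log^2|s-1|+\log^2|s+1|\big).$$

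This majorant is integrable against $ds/(1+s^2)$, so the reverse Fatou lemma allows $x\downarrow0$.

The Poisson measure of $(-1,1)$ is $(2/\pi)\arctan(1/v)=\omega/\pi$. By Step 2 and (8),

$$0\le-\Big(1-\frac\omega\pi\Big)L+\frac\omega\pi\log(1+\sigma)+\pi\lambda v.$$

This is (3).

Finally, take $\sigma=\epsilon^{-\beta}$ and $\omega=\omega_\beta$. Then $\log(1+\sigma)\le\beta L+\log2$ and $\pi-(1+\beta)\omega=(1+\beta)\sin\omega$. Since $\tan(\omega/2)\sin\omega=1-\cos\omega$, we obtain $n\tilde\delta\ge\psi(\beta)L-O_\beta(1)$. ∎

### A.4 Proof for Theorem 2: Upper Bound

Fix $\omega\in(0,\pi)$, and put $v=\cot(\omega/2)$ and $b=\sqrt{1+v^2}$. In Steps 1–3, $N$ is a real parameter tending to infinity, and the other parameters are fixed.

**Step 1: A density of zeros.** Let $W(\eta)=(1+\eta^2)A(\eta)+\eta$. Direct calculation gives

$$W'(\eta)=2\eta A(\eta),\qquad W(0)=\frac\pi2,\qquad2W(v)=b^2(\omega+\sin\omega).$$

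For real $\eta\ge0$ we have $W'(\eta)\le\min(2,\pi\eta)$. By (7),

$$\operatorname{Re}W(is)=\frac\pi2(1-s^2)_+,\qquad\operatorname{Re}W'(is)=\pi\rho(|s|),\qquad\rho(u):=\frac u\pi\log\Big|\frac{1+u}{1-u}\Big|.$$

The density $\rho$ is positive on $(0,\infty)$ and tends to $2/\pi$ at infinity. Its $L^2$ norms on intervals of length 2 are uniformly bounded.

The function $W'$ is bounded apart from logarithmic singularities at $\pm i$. The Poisson formula therefore applies to $\operatorname{Re}W'$, by the shifting argument of Appendix A.3 and dominated convergence. For real $\eta>0$ it reads

$$W'(\eta)=\int_0^\infty\frac{2\eta}{u^2+\eta^2}\,\rho(u)\,du.$$

Integrating in $\eta$, continuing analytically and taking real parts gives

$$\int_0^\infty\log\Big|1+\frac{\eta^2}{u^2}\Big|\,\rho(u)\,du=\operatorname{Re}W(\eta)-\frac\pi2.\tag{9}$$

For $\eta=x+is$ the integrand decreases as $x\downarrow0$. By monotone convergence, (9) also holds on the imaginary axis.

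**Step 2: Discretizing the density.** Define $0=u_0<u_1<\cdots$ by $N\int_0^{u_j}\rho=j$. Each cell $[u_j,u_{j+1}]$ has mass 1 under $d\nu=N\rho\,du$. Since $u_j$ grows linearly in $j$, the product

$$P_N(\eta)=\prod_{j\ge1}\Big(1+\frac{\eta^2}{u_j^2}\Big)$$

is an entire function of $\eta^2$.

For real $\eta>0$, the function $\log(1+\eta^2/u^2)$ decreases in $u$. Compare its value at $u_j$ with its averages over the two adjacent cells. By (9),

$$0\le N\Big(W(\eta)-\frac\pi2\Big)-\log P_N(\eta)\le N\int_0^{u_1}\log\Big(1+\frac{\eta^2}{u^2}\Big)\rho(u)\,du.\tag{10}$$

For fixed $\eta$ the right side is $o(N)$, because $u_1\to0$. The left inequality also gives $|P_N(\eta)|\le P_N(|\eta|)\le e^{2N|\eta|}$ for complex $\eta$.

Now let $\eta=is$ with $s>0$, and let $E$ be a cell containing $s$. The function $\ell(u)=\log|1-s^2/u^2|$ decreases on $(0,s)$ and increases on $(s,\infty)$. For nodes up to the left endpoint of $E$, bound $\ell(u_j)$ by its average over the preceding cell. For the remaining nodes, use the following cell. This gives

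$$\log|P_N(is)|\le\int_0^\infty\ell\,d\nu-\int_E\ell\,d\nu.$$

We have $-\ell(u)\le\log\frac{u}{|u-s|}\le\log(1+s)+\log^+\frac1{|u-s|}$. Since $\nu(E)=1$, Jensen's inequality and then Cauchy–Schwarz give

$$\int_E\log^+\frac1{|u-s|}\,d\nu\le4\log\Big(1+\int_{|u-s|\le1}|u-s|^{-1/4}d\nu\Big)=O(\log N),$$

uniformly in $s$. By (9),

$$|P_N(is)|\le N^{O(1)}(1+s)\exp\Big(\frac{\pi N}2\big[(1-s^2)_+-1\big]\Big).\tag{11}$$

Define

$$K(f)=e^{\pi N/2}\,P_N\big(\sqrt{v^2-f^2}\big)\Big(\frac{\sin f}f\Big)^3.$$

This is an even entire function, real on $\mathbb R$, of exponential type at most $2N+3$. It satisfies

$$K(0)\ge e^{NW(v)-o(N)},\qquad|K(f)|\le\frac{N^{O(1)}}{1+f^2}\exp\Big(\frac{\pi N}2(b^2-f^2)_+\Big)\quad(f\in\mathbb R).\tag{12}$$

The first bound follows from (10). The second follows from (11) when $|f|>v$. When $|f|\le v$, it follows from (10) and $W(\eta)\le\frac\pi2(1+\eta^2)$.

**Step 3: From the entire function to a profile.** Fix $0<\delta_0<(\pi b)^{-2}$ and set

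$$m=\Big\lceil\frac{(2N+3)^2}{4\pi N\delta_0}\Big\rceil,\qquad\Delta=\frac1{\sqrt{\pi Nm}},\qquad g(p)=\sum_{|j|\le b/\Delta}K(j\Delta)\,T_{|j|}(1-2p).$$

Both $m$ and $1/\Delta$ are $O(N)$. Every index in the sum has $|j|/m\le\pi b\sqrt{\delta_0}<1$, so $\deg g\le m$. We need three estimates.

*Size on $[\delta_0,1]$.* By the Paley–Wiener theorem and the integrability in (12), $K$ is the Fourier transform of a continuous function supported in $[-2N-3,2N+3]$. Since $(2N+3)\Delta\le2\sqrt{\delta_0}<\pi$, the numbers $K(j\Delta)$ are the Fourier coefficients of a continuous function on $[-\pi,\pi]$ that vanishes for $|t|\ge2\sqrt{\delta_0}$. They are absolutely summable, so

$$\sum_{j\in\mathbb Z}K(j\Delta)\cos jt=0\qquad(2\sqrt{\delta_0}\le t\le\pi).$$

Every $p\in[\delta_0,1]$ equals $\sin^2(t/2)$ for such a $t$, and then $T_{|j|}(1-2p)=\cos jt$. By (12),

$$\max_{[\delta_0,1]}|g|\le\sum_{|j|>b/\Delta}|K(j\Delta)|\le N^{O(1)}.$$

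*The normalizer.* The average of $g(\sin^2(t/2))$ over $t\in[0,\pi]$ is $K(0)$, so $\max_{[0,1]}|g|\ge K(0)$. By Markov's inequality, $|g|\ge K(0)/2$ on a subinterval of $[0,1]$ of length $1/(4m^2)$. Thus

$$Z=\int_0^1u\,g(u)^2du\ge\frac{K(0)^2}{128m^4}\ge e^{2NW(v)-o(N)}.$$

*The norm.* With $f=j\Delta$ we have $j^2/(2m)=\pi Nf^2/2$. By (4) and (5), each polynomial in the sum satisfies

$$\|T_{|j|}(1-2\,\cdot)\|_m\le\exp\Big(\frac{\pi N}2f^2(1+\pi^2b^2\delta_0)\Big).$$

Multiplying by (12) and summing the $O(N)$ terms gives

$$\|g\|_m\le\exp\Big(\frac{\pi N}2b^2(1+\pi^2b^2\delta_0)+o(N)\Big).$$

Lemma 2(i) now yields a profile $h$, written in degree $n_0=2m+2=(1+o(1))\,2N/(\pi\delta_0)$, with

$$\log\frac1{h(\delta_0)}\ge Nb^2(\omega+\sin\omega)-o(N),$$

$$\log\max_j|y_j|\le Nb^2\big[\pi(1+\pi^2b^2\delta_0)-\omega-\sin\omega\big]+o(N).$$

**Step 4: Choosing the parameters.** Take $\omega\in(\omega_\beta,\pi)$. By (2), all sufficiently small $\zeta,\delta_0>0$ satisfy

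$$(1+\zeta)\Big[\frac{\pi(1+\pi^2b^2\delta_0)}{\omega+\sin\omega}-1\Big]<\beta.$$

Set $N=(1+\zeta)L/(b^2(\omega+\sin\omega))$. For all small $\epsilon$, Step 3 gives $h(\delta_0)\le\epsilon$ and $\max_j|y_j|\le\epsilon^{-\beta}$. This profile does not depend on $\delta$.

Apply Lemma 2(ii) with $G=\lceil\tilde\delta_0/\tilde\delta\rceil$, where $\tilde\delta_0=-\log(1-\delta_0)$. Then $1-(1-\delta)^G\ge\delta_0$ and $G\delta\le\tilde\delta_0+\delta$. By Lemma 1, we obtain a $(\delta,\epsilon)$-greedy target with noise at most $\epsilon^{-\beta}$ and $n_0G$ evaluations. Since $b^2=2/(1-\cos\omega)$,

$$\limsup_{\delta,\epsilon\to0}\frac{\delta\,n^*(\delta,\epsilon,\epsilon^{-\beta})}L\le(1+\zeta)\,\frac{\tilde\delta_0}{\delta_0}\cdot\frac{1-\cos\omega}{\pi(\omega+\sin\omega)}.$$

Let $\zeta,\delta_0\to0$ and then $\omega\downarrow\omega_\beta$. The right side tends to $\psi(\beta)$. ∎

### A.5 Proof for Theorem 3

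Let $x_*$ be the minimum in the statement.

**Lower bound.** Take $h$ from Lemma 3 and consider

$$z(w)=\frac{1+\delta}2-\frac{1-\delta}4\Big(w+\frac1w\Big).$$

The unit circle maps to $[\delta,1]$. The point $e^{y_*}$, with $y_*=L/d$, maps to 0. On $|w|=e^y$ we have $|z-\delta|+|1-z|=(1-\delta)\cosh y$, and hence $|z|+|1-z|\le\cosh y$.

For $y\ge y_*$, Hadamard's three-circles theorem applied to $h(z(w))$ gives

$$0\le-\Big(1-\frac{y_*}y\Big)L+\frac{y_*}y\big(\log(1+\sigma)+n\log\cosh y\big).$$

Equivalently, $d\,y-n\log\cosh y\le L+\log(1+\sigma)$. For $0\le y<y_*$ this holds trivially. Since $n\ge d$ by Theorem 1, taking the supremum over $y$ gives

$$n\,\kappa(d/n)\le L+\log(1+\sigma)=t\log\sigma,$$

where $1\le t=1+o(1)$. By (5), $tn\,\kappa(d/(tn))\le\log\sigma$. Hence $x_*\le tn$.

**Upper bound.** Fix $t>1$, and take $g$ from (6) with the parameters chosen there. Its degree $D'$ is $(1+o(1))d/2$, so eventually $2D'\le td$. Moreover, $\max_{[0,1]}|g|\le e^{Dy_*}=e^{O(L)}$ and $Z\ge c\delta^2$.

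Apply Lemma 2(i) with $m=\lceil t^3x_*/2\rceil\ge D'$. The profile is the same as before, so $h(\delta)\le\epsilon$. Since $x\kappa(a/x)$ decreases in $x$, (5) gives

$$2m\,\kappa(D'/m)\le t^3x_*\,\kappa\Big(\frac d{t^2x_*}\Big)\le\frac{\log\sigma}t.$$

Eventually $x_*\le d^2$, because $d^2\kappa(1/d)\le1$. Thus $\log m=O(\log\frac1{\delta\epsilon})$. By (4) and Lemma 2(i),

$$\log\max_j|y_j|\le\frac{\log\sigma}t+O\Big(\log\frac1{\delta\epsilon}\Big),$$

which is eventually at most $\log\sigma$. The target uses $2m+2=(t^3+o(1))x_*$ evaluations. Let $t\downarrow1$. ∎

### A.6 Proof for Corollary 1

**Upper bounds.** Use a $(\delta,\epsilon)$-greedy target with $\epsilon=\xi/H$. Backward induction gives $0\le q^\infty\le q^*\le1$.

Let $e_t$ be the largest error at time $t$, so that $e_{H-1}=0$. At a state $s$ at time $t+1$, coverage gives

$$Q_\delta(\pi(s),q^\infty(s))\ge\max_aq^*(s,a)-e_{t+1}.$$

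By (1), $e_t\le e_{t+1}+\epsilon$, so every error is at most $\xi$. Since $L\sim\log H$, Theorems 1 and 2 give the stated numbers of evaluations. In the second case, apply Theorem 2 with $\beta'<\beta$, so that eventually $\epsilon^{-\beta'}\le H^\beta$, and let $\beta'\uparrow\beta$.

**Lower bounds.** Put $\epsilon=2\log\frac1{1-\xi}/(H-2)$, so again $L\sim\log H$. Suppose that $n$ violates the relevant lower bound of Theorem 1, or violates (3) with $\sigma=H^\beta$ and $\omega=\omega_\beta$.

For every $v>0$, the rescaled procedure $q\mapsto Y(\pi,vq)/v$ is a target of the same class. Our lower bounds use only the hypothesis of Lemma 3, so this procedure must violate (1) for some uniform $\pi$ and binary $q$. Since its mean there is nonnegative, $Q_\delta(\pi,q)=1$. Thus there is a set $E$ of actions with

$$\pi(E)\ge\delta,\qquad\mathbb EY(\pi,v\mathbf 1_E)<(1-\epsilon)v.$$

Build a chain $s_0,\dots,s_{H-1}$ backwards. The last state has one action, which pays reward 1, so its backed-up value is $v_{H-1}=1$. All other rewards are zero.

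For $t=H-2,\dots,1$, give $s_t$ the actor and the set $E$ just found for $v=v_{t+1}$. Actions in $E$ lead to $s_{t+1}$, and the others lead to states from which no reward can be reached. The backed-up value at $s_t$ is then $v_t\le(1-\epsilon)v_{t+1}$. If $v_{t+1}=0$, use a single action leading to $s_{t+1}$, and the same inequality holds. Finally, $s_0$ has a single action, which leads to $s_1$.

The actor $\delta$-covers this MDP. At $s_0$ we have $q^*=1$, whereas

$$q^\infty=v_1\le(1-\epsilon)^{H-2}\le(1-\xi)^2<1-\xi.$$

The guarantee therefore fails. ∎
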